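\documentclass[12pt]{amsproc}

\usepackage{geometry}
\usepackage{amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\numberwithin{equation}{section}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ga}{\Gamma}
\newcommand{\De}{\Delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mod}{\operatorname{Mod}}
\newcommand{\defeq}{\mathrel{\mathop:}=}

\title[The inverse problem for modulus of walks]{The inverse problem for modulus of walks on circular planar networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
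Consider a network drawn in a disk with at least three terminals on the boundary and, for each sequence of terminals, the family of walks that visit them in that order. We show that if the network is $3$-connected and its conductances are generic, then the moduli of these families determine both the graph and the conductances, among all $3$-connected networks in the disk, of any size. Neither planarity nor genericity can be dropped. For three terminals and arbitrary conductances, we decide exactly when two networks in the disk have the same moduli.
\end{abstract}
\maketitle

\section{Introduction}

Duffin \cite{duffin} showed that the modulus of the walks joining two vertices of a network is the effective conductance between them. Albin, Darabi Sahneh, Goering and Poggi-Corradini \cite{adgp} developed modulus for arbitrary families of walks, and illustrated it with walks that must pass through a prescribed vertex. They proposed modulus as a broad generalization of effective conductance. This raises the question of how much more it knows about the network. For effective conductance, the answer in the planar case is due to Curtis, Ingerman and Morrow \cite{cim} and to Colin de Verdi\`ere, Gitler and Vertigan \cite{cgv}. Electrical measurements at $k$ terminals on the boundary of a disk determine the network inside only up to series, parallel and star--triangle moves. Even when the graph is known, they determine at most $\binom k2$ conductances. With three terminals, every network looks like a triangle.

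In this paper we show that modulus typically sees the whole network. We use only families that can be specified from the outside, by listing terminals to be visited in order. For a $3$-connected network in a disk with generic conductances, the moduli of these families determine the graph and all the conductances, among all $3$-connected networks in the disk (Theorem \ref{thm:generic}). Three terminals suffice, however large the network is. For three terminals we also treat arbitrary conductances: two networks in the disk have the same moduli exactly when two explicit moves reduce them to the same network (Theorem \ref{thm:class}). The proof starts from a version of Duffin's theorem in which potentials take values in a tripod. The resulting capacity is a piecewise quadratic function on a triangle. For a network that cannot be reduced, its singular set turns out to be a picture of the graph: each interior vertex appears as a polygon with three convex corners, and each edge as a point of contact (Theorem \ref{thm:contact}). We then recover the conductances from this picture by a maximum principle.

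The closest earlier results that we know concern other measurements. Johnson \cite{johnson} proved that the graphs in a disk on which arbitrary bijective nonlinear conductors can be recovered are the same as in the linear case. There are also theorems saying that the behavior at the terminals cannot always be reproduced by a network of bounded size: see \cite{kprs,power} for nonlinear resistors and \cite{km} for multicommodity flows with six terminals. Here the energy is the usual quadratic one, and we identify the network itself.

Several of our tools are borrowed. Harmonic maps into trees go back to Gromov and Schoen \cite{gs}, maps into a tripod appear in segregation problems \cite{ctv}, and potentials with values in trees are standard in multiflow duality \cite{hirai}. Our use of $K_{3,3}$ to control zeros follows Tutte \cite{tutte} and van der Holst \cite{holst}. The maximum principle is modeled on those for pseudo-triangulations \cite{haas} and T-graphs \cite{ks}. Odd functions on branched double covers are familiar from the Ising model \cite{chelkak}. Schramm \cite{schramm} earlier used extremal length to represent a planar graph by touching shapes.

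\section{Notations and Definitions}

A {\sf network} $N=(G,\sigma)$ is a finite simple connected graph $G=(V,E)$ with {\sf conductances} $\sigma:E\to(0,\infty)$ and distinct {\sf terminals} $a_1,\dots,a_k\in V$. The other vertices are {\sf interior}. We write $\sigma_v\defeq\sum_{w\sim v}\sigma_{vw}$. An isomorphism of networks must fix each terminal and preserve conductances. Whenever a construction creates parallel edges, we merge them and add their conductances.

The network is {\sf circular planar} if $G$ can be drawn in a closed disk with $a_1,\dots,a_k$ in this order on the boundary and everything else inside. It is {\sf $3$-connected} if, after any two or fewer vertices are deleted, every remaining interior vertex is still joined to a remaining terminal. By Menger's theorem, this means that each interior vertex has three paths to distinct terminals that meet only at that vertex. So a $3$-connected planar graph with three or more terminals on a face has both properties.

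A {\sf density} is a function $\rho:E\to[0,\infty)$, and its {\sf energy} is $\cE(\rho)\defeq\sum_e\sigma_e\rho(e)^2$. The length $\ell_\rho(\gamma)$ of a walk is the sum of $\rho$ over its steps, and $d_\rho$ is the resulting distance. The {\sf modulus} of a family of walks is
\[
\Mod(\Ga)\defeq\inf\{\cE(\rho):\ \ell_\rho(\gamma)\ge1\text{ for all }\gamma\in\Ga\}.
\]

A planar graph has no $K_{3,3}$ minor. That is, it has no six disjoint connected sets of vertices such that each of $A_1,A_2,A_3$ is adjacent to each of $B_1,B_2,B_3$. We say that the configuration $(A_1,A_2,A_3\mid B_1,B_2,B_3)$ is {\sf forbidden}. We are free to add a vertex $\infty$ outside the disk, joined to the terminals, and to treat a face as a vertex joined to its boundary. The same principle holds for finite unions of relatively open simplices in the plane, two sets being adjacent when their union is connected. To see this, triangulate and pass to the barycentric subdivision.

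We write $s^\pm\defeq\max(\pm s,0)$. When the letters $i,j,l$ occur together, they are $1,2,3$ in some order.

\section{Modulus of via families}

\begin{definition}
An {\sf itinerary} is a sequence $I=(i_0,\dots,i_n)$ in $\{1,\dots,k\}$, with $n\ge1$ and consecutive terms distinct. The {\sf via family} $\Ga_I$ consists of all concatenations of a walk from $a_{i_0}$ to $a_{i_1}$, a walk from $a_{i_1}$ to $a_{i_2}$, and so on. Two networks with $k$ terminals are {\sf equivalent} if they give the same value to $\Mod(\Ga_I)$ for every $I$.
\end{definition}

For $k=2$, we have that $n^2\Mod(\Ga_I)$ is the effective conductance, so nothing new is measured. This changes for $k=3$.

\begin{example}[Star and triangle]\label{ex:star}
A star with three unit conductances is electrically the same as a triangle with conductances $1/3$. Let $I=(1,2,3,1)$. By symmetry, the extremal density is constant, equal to $1/6$ on the star and $1/3$ on the triangle. The moduli are $1/12$ and $1/9$.
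\end{example}

\begin{theorem}[Generic Uniqueness]\label{thm:generic}
Let $G$ be a $3$-connected circular planar graph with $k\ge3$ terminals. There is a nonzero polynomial $P$ on $\R^E$ such that, whenever $P(\sigma)\ne0$, every $3$-connected circular planar network equivalent to $(G,\sigma)$ is isomorphic to $(G,\sigma)$.
\end{theorem}

The second network may have any size and any conductances. We postpone the proof to Section \ref{sec:proofs}.

Let $B(N)$ be the set of nonnegative vectors $(d_{ij})_{i<j}$ such that $d_{ij}\le d_\rho(a_i,a_j)$ for all $i<j$, for some $\rho$ with $\cE(\rho)\le1$.

\begin{lemma}\label{lem:body}
Two networks $N,N'$ are equivalent if and only if $B(N)=B(N')$.
\end{lemma}

\begin{proof}
The set $B(N)$ is compact and is closed under decreasing coordinates. It is convex because $d_\rho$ is concave in $\rho$. Let $D_{ij}$ count the steps of $I$ between $i$ and $j$. The shortest walk in $\Ga_I$ has length $\sum D_{ij}d_\rho(a_i,a_j)$, so
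\[
\Mod(\Ga_I)^{-1/2}=\max_{d\in B(N)}\sum_{i<j}D_{ij}d_{ij}.
\]
Every $D$ with positive even entries comes from an itinerary. By homogeneity and continuity, the moduli determine the support function of $B(N)$ in all nonnegative directions, and hence $B(N)$.
\end{proof}

\section{Capacity with values in a tripod}

From here until Section \ref{ssec:generic} we take $k=3$.

\subsection{Potentials}
The {\sf tripod} $Y$ consists of a center $0$ and three open half-lines $L_1,L_2,L_3$, its {\sf legs}, with the path metric $d$. Two legs together with $0$ form a {\sf line}. Put $|y|\defeq d(y,0)$, and let $b_i(y)$ be $|y|$ for $y\in L_i$ and $-|y|$ otherwise. A map $u:V\to Y$ has gradient $\rho_u(vw)\defeq d(u_v,u_w)$. For $t\in[0,\infty)^3$, the {\sf capacity} is
\[
F(t)\defeq\min\{\cE(\rho_u):\ b_i(u_{a_i})=t_i\text{ for }i=1,2,3\}.
\]

\begin{proposition}[Capacity and Modulus]\label{prop:cap}
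We have
\begin{equation}\label{eq:cap}
F(t)=\min\{\cE(\rho):\ d_\rho(a_i,a_j)\ge t_i+t_j\text{ for all }i\neq j\}.
\end{equation}
Two networks are equivalent if and only if they have the same capacity $F$.
\end{proposition}

\begin{proof}
Every $\rho_u$ competes in \eqref{eq:cap}. Conversely, let $\rho$ compete. For each $v$, at most one of the numbers $t_i-d_\rho(a_i,v)$ is positive. Place $v$ that far along the corresponding leg, or at $0$ if none is positive. This map has the right boundary values, and $\rho_u\le\rho$ by the triangle inequality. This proves \eqref{eq:cap}.

Thus $F(t)\le1$ exactly when $(t_i+t_j)_{i<j}\in B(N)$, and $F$ is homogeneous of degree two. Also, the three distances $d_\rho(a_i,a_j)$ can always be written as $t_i+t_j$ with $t\ge0$. So $F$ and $B(N)$ determine each other.
\end{proof}

For an interior vertex $v$, the {\sf force} toward leg $i$ is $\Phi_i(v)\defeq\sum_{w\sim v}\sigma_{vw}b_i(u_w)$. Let $V_i\defeq\{v:u_v\in L_i\}$. Then
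\begin{equation}\label{eq:sum}
\Phi_i(v)+\Phi_j(v)=-2\sum_{w\sim v,\ w\in V_l}\sigma_{vw}|u_w|\le0 .
\end{equation}
Let $h_i$ be the real function, harmonic at interior vertices, that is $1$ at $a_i$ and $0$ at the other terminals. Then $h_1+h_2+h_3=1$. In a $3$-connected network, each $h_i$ is positive at all interior vertices.

\begin{proposition}[Equilibrium]\label{prop:eq}
The minimizer $u=u(t)$ is unique, and is continuous and piecewise linear in $t$. It is characterized by its boundary values and the equations
\begin{equation}\label{eq:equil}
\sigma_v\,b_i(u_v)^+=\Phi_i(v)^+\qquad(v\text{ interior},\ i=1,2,3).
\end{equation}
If $t_i>0$, then $V_i$ is connected and contains $a_i$. If $t_l=0$, then $V_l$ is empty and
\begin{equation}\label{eq:side}
b_i(u_v)=t_ih_i(v)-t_jh_j(v).
\end{equation}
\end{proposition}

\begin{proof}
If $v$ is placed at distance $s\ge0$ along leg $i$, its edges have energy $\sum_w\sigma_{vw}(s-b_i(u_w))^2$. By \eqref{eq:sum}, at most one force is positive. So \eqref{eq:equil} says that the energy cannot be lowered by moving one vertex. Now move all vertices along geodesics toward another map. The energy is convex along this motion, and its initial derivative is the sum of the derivatives for the single vertices. Hence \eqref{eq:equil} is also sufficient for a minimum.

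By \eqref{eq:equil}, the function $b_i(u)^+$ is subharmonic at interior vertices, and it vanishes at $a_j$ and $a_l$. So each vertex of $V_i$ has a path to $a_i$ along which this function does not decrease. This proves the claims about the sets $V_i$. It also gives $b_i(u_v)^+=(t_i-d_{\rho_u}(a_i,v))^+$. The minimizer in \eqref{eq:cap} is unique by strict convexity, so $u$ is unique. The map $t\mapsto(b_i(u_v)^+)_{i,v}$ is locally bounded, and by \eqref{eq:equil} its graph is a finite union of closed polyhedra. It is therefore continuous and piecewise linear. Finally, if $t_l=0$, then $u$ takes values in a line, where it is an ordinary harmonic function.
\end{proof}

By homogeneity we restrict $t$ to the triangle $\De\defeq\{t\ge0:t_1+t_2+t_3=1\}$, whose relative interior is $\De^\circ$.

\begin{example}[Star and triangle continued]
For a triangle, $F=\sum\sigma_{a_ia_j}(t_i+t_j)^2$ is a polynomial. For a star with center $v$ and conductances $s_1,s_2,s_3$,
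\[
F(t)=\sum_is_it_i^2-\frac1{s_1+s_2+s_3}\sum_i\big((s_it_i-s_jt_j-s_lt_l)^+\big)^2 .
\]
The singular set of $F$ is a triangle inscribed in $\De$. Inside it, $v$ stays at $0$.
\end{example}

\subsection{Hidden vertices}
Fix $t\in\De$. An interior vertex is {\sf central} if $u_v=0$. A set of central vertices {\sf sees} leg $i$ if it is adjacent to $V_i$. All forces on a central vertex are nonpositive, so it cannot see exactly one leg. If it sees exactly the legs $i$ and $j$, we say that it {\sf misses} $l$. In that case $\Phi_i=\Phi_j=0$ and $\Phi_l<0$. If it sees no leg, it is {\sf hidden}.

\begin{lemma}\label{lem:central}
Let $N$ be $3$-connected and circular planar. For $t\in\partial\De$, no vertex is hidden. For $t\in\De^\circ$, the following hold.
\begin{itemize}
\item[{\rm(i)}] Two disjoint connected sets of central vertices cannot both see all three legs.
\item[{\rm(ii)}] Let $z\ne z'$ be central vertices that both see $i$ and $j$. A connected set $A$ of other central vertices that is adjacent to both cannot see $l$.
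\item[{\rm(iii)}] Each component $K$ of the set of hidden vertices has exactly three neighbors. They are central, and they miss three different legs.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), the configuration $(A,A',\infty\mid V_1,V_2,V_3)$ is forbidden. For (ii), so is $(z,z',\infty\mid V_i,V_j,A\cup V_l)$.

In (iii), $K$ has at least three neighbors, and each is central and sees at least two legs. Suppose two of them, $z$ and $z'$, see $i$ and $j$, and let $z''$ be a third. By (ii), applied to $K\cup\{z''\}$, the vertex $z''$ does not see $l$. So it sees $i$ and $j$, and we get $(z,z',z''\mid V_i,V_j,K)$. Hence each pair of legs is seen by at most one neighbor, which proves (iii).

At a corner of $\De$, no vertex is central, by \eqref{eq:side}. At other points of the side $t_l=0$, each neighbor of $K$ is $a_l$ or misses $l$. We get the last configuration again, with $\{a_l,\infty\}$ in place of $a_l$.
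\end{proof}

\begin{definition}
A circular planar network with three terminals is {\sf irreducible} if it is $3$-connected and no vertex is hidden for any $t\in\De$.
\end{definition}

To {\sf eliminate} a connected set $K$ of interior vertices is to replace the edges meeting $K$ by the electrically equivalent complete graph on the neighbors of $K$. This is the usual Schur complement. We use two moves.
\begin{itemize}
\item[(M1)] Eliminate a connected set of interior vertices with at most two neighbors.
\item[(M2)] In a $3$-connected network, eliminate a component of the set of vertices hidden at some $t$.
\end{itemize}
Both moves preserve circular planarity and remove vertices, and one of them applies unless the network is irreducible.

\begin{theorem}[Classification]\label{thm:class}
For circular planar networks with three terminals:
\begin{itemize}
\item[{\rm(i)}] The moves {\rm(M1)} and {\rm(M2)} produce equivalent networks.
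\item[{\rm(ii)}] Equivalent irreducible networks are isomorphic.
\end{itemize}
Hence each such network reduces to a unique irreducible one, and two are equivalent if and only if they reduce to the same one.
\end{theorem}

We prove (ii) in Section \ref{sec:recover} and (i) in Section \ref{sec:proofs}. Lemma \ref{lem:central}(iii) gives the following consequence, which applies in particular to unweighted graphs.

\begin{corollary}
Consider the $3$-connected circular planar networks with three terminals in which no three interior vertices separate another vertex from the terminals. Two equivalent networks in this class are isomorphic, whatever their conductances.
\end{corollary}

\section{Signed potentials}\label{sec:signed}

In this section $N$ is $3$-connected and circular planar. We add the three boundary arcs to the drawing as edges of conductance zero. A face always means a face inside the disk.

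A {\sf coloring} $\chi$ is a partition of $V$ into three connected classes, with $a_i$ in class $i$. Put $\eps_{vw}=1$ if $\chi(v)=\chi(w)$, and $\eps_{vw}=-1$ otherwise. Call a face {\sf odd} if the product of the signs around it is $-1$. The boundary circle has three negative edges, so some face is odd. An odd face meets all three colors. Only one face can do that, since two such faces, $\infty$ and the three classes would be forbidden. So there is exactly one odd face, the {\sf branch face} $f$. Each color occupies a single interval of its boundary, because each class and its complement are both connected.

If two colorings have the same branch face, their signs have the same product around every cycle. Hence $\eps'_{vw}=s_v\eps_{vw}s_w$ for some $s:V\to\{\pm1\}$. The boundary arcs are negative for both, so we may take $s=1$ on the terminals.

A function $x:V\to\R$ is {\sf balanced} at $v$ if $\sigma_vx_v=\sum_w\eps_{vw}\sigma_{vw}x_w$. Given $t\in\R^3$ and a set $Z$ of interior vertices, the {\sf signed potential pinned at $Z$} is the minimizer of the {\sf signed energy} $\sum\sigma_{vw}(x_v-\eps_{vw}x_w)^2$, subject to $x_{a_i}=t_i$ and $x|_Z=0$. It is linear in $t$, and it is the only such function that is balanced at the other interior vertices. If $Z$ is not mentioned, it is empty.

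For $t\in\De^\circ$, a coloring is {\sf compatible} with $u(t)$ if $V_i$ has color $i$ and each central vertex that is not hidden has the color of a leg that it sees. Any choice of these legs extends to a coloring, by attaching hidden vertices one at a time to a colored neighbor. By \eqref{eq:equil}, the function $|u|$ is then balanced at all interior vertices, except possibly a central vertex that sees three legs.

Call a vector in $\R^3$ {\sf mixed} if its entries are nonzero and not all of the same sign.

\begin{lemma}[Sign Rules]\label{lem:sign}
Fix a coloring with branch face $f$.
\begin{itemize}
\item[{\rm(i)}] Let $x$ be the signed potential pinned at $Z$, where $|Z|\le1$. For each interior $w\notin Z$, the linear form $t\mapsto x_w$ is nonzero.
\end{itemize}
Next, let $x$ have mixed boundary values and be balanced at every interior vertex where it is nonzero.
\begin{itemize}
\item[{\rm(ii)}] There cannot be two interior vertices on $f$ at which $x$ vanishes and is balanced, and which each have a neighbor where $x\ne0$.
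\item[{\rm(iii)}] There cannot be three vertices $z$ on $f$, of different colors, each of which has either $x_z>0$, or $x_z=0$ and a neighbor $w$ with $\eps_{zw}x_w>0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\tilde G$ have vertices $v^s$, for $s=\pm1$, with $v^s$ joined to $w^{s\eps_{vw}}$. This is the lift of $G$ to the double cover of the disk branched at a point of $f$. So $\tilde G$ is drawn in a disk, with six boundary vertices, and $f$ lifts to one face $\tilde f$. Put $\tilde x(v^s)\defeq sx_v$. This function is harmonic over the vertices where $x$ is balanced.

(i) Let $g$ vanish on $Z$ and the terminals, and satisfy $\sigma_vg_v-\sum_{v'}\eps_{vv'}\sigma_{vv'}g_{v'}=1_{v=w}$ elsewhere. This system is positive definite, so $g_w>0$. By the maximum principle, every component of $D_+\defeq\{\tilde g>0\}$ contains $w^{+1}$. So $D_+$ is connected, and so is $D_-\defeq\{\tilde g<0\}$. By symmetry of the system,
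\[
x_w=\sum_it_i\sum_{v\sim a_i}\eps_{a_iv}\sigma_{a_iv}g_v .
\]
If this form is zero, then $g$ is balanced at the terminals. Of three paths from the terminals that meet only at $w$, two avoid $Z$. On each of these, take the first vertex that has a neighbor with $g\ne0$. There $g$ vanishes and is balanced. So the four lifts of these two vertices are adjacent to both $D_+$ and $D_-$. They are also adjacent to the connected set formed by $\infty$ and the lifts of the earlier vertices of the two paths, on which $g$ vanishes. This is forbidden.

For (ii) and (iii), let $D_\pm\defeq\{\pm\tilde x>0\}$. Every component of either set contains a boundary vertex. The boundary values are $t_1,-t_2,t_3,-t_1,t_2,-t_3$ in cyclic order. Since $t$ is mixed, the three positive ones are consecutive. So, using the boundary arcs, $D_+$ and $D_-$ are connected.

In (ii), four lifted vertices would be adjacent to $D_+$, $D_-$ and $\tilde f$, which is forbidden. In (iii), add each $z^{+1}$ to $D_+$ and each $z^{-1}$ to $D_-$. The two sets remain connected and disjoint. But these six vertices alternate around $\tilde f$, which is impossible in the plane.
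\end{proof}

\section{Local structure of the capacity}\label{sec:local}

In Sections \ref{sec:local}--\ref{sec:recover} the network is irreducible. An interior vertex $v$ is {\sf pinned} at $t$ if all three forces on it are negative. Then it is central and sees three legs. Its {\sf cell} is the open set
\[
C_v\defeq\{t\in\De:\ v\text{ is pinned at }t\}\subset\De^\circ .
\]
Different cells are disjoint, by Lemma \ref{lem:central}(i).

\subsection{Local types}
Fix a point $t^0\in\De$ that is not a corner. Define the {\sf range} $R_v\subset Y$ of each vertex at $t^0$ as follows. If $v\in V_i$, it is $L_i$. If $v=a_l$ and $t^0_l=0$, it is $L_l\cup\{0\}$. If $v$ is central, it consists of $0$ and the legs $i$ with $\Phi_i(v)=0$. By \eqref{eq:equil} and continuity, $u_v(t)\in R_v$ for $t$ near $t^0$.

A vertex that misses a leg has a line as its range. By \eqref{eq:sum}, the range of a central vertex that sees three legs is $\{0\}$ or a closed leg. In particular, no range contains three legs.

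An edge $vw$ is {\sf bent} if $R_v\cup R_w$ contains all three legs. Then one end misses a leg, so the other end is not in that leg and must be at $0$. Let $J$ consist of the interior ends of bent edges and the central vertices that see three legs.

\begin{lemma}[Local Types]\label{lem:types}
After renumbering the legs, one of the following holds.
\begin{itemize}
\item[{\rm(0)}] No edge is bent, and either $J=\emptyset$, or $J=\{v\}$ with $R_v=\{0\}$.
\item[{\rm(1)}] No edge is bent, and $J=\{v\}$ with $R_v$ a closed leg.
\item[{\rm(2)}] There is exactly one bent edge $z_1z_2$, its interior ends form $J$, and $z_2$ misses leg $2$. Moreover, either {\rm(a)} $z_1=a_2$, or {\rm(b)} $z_1$ is interior with range $L_2\cup\{0\}$, or {\rm(c)} $z_1$ misses leg $1$.
\item[{\rm(3)}] $J=\{z_1,z_2,z_3\}$, where $z_j$ misses leg $j$. The bent edges are the edges within $J$, and there are at least two.
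\end{itemize}
On $\partial\De$, either $J=\emptyset$ or the type is {\rm(2a)}.
\end{lemma}

\begin{proof}
Suppose $t^0_l=0$. All central vertices miss $l$, so the bent edges are those from $a_l$ to central vertices. There is at most one, since $(z,z',\infty\mid V_i,V_j,a_l)$ is forbidden.

Let $t^0\in\De^\circ$. The two ends of a bent edge together see all three legs. Suppose a central vertex $v$ sees three legs. By Lemma \ref{lem:central}(i), it is the only one, and it lies on every bent edge. A bent edge $vz$ requires that $R_v$ be a closed leg and that $z$ miss this leg. By Lemma \ref{lem:central}(ii), there is at most one such $z$. This gives (0), (1) or (2b).

Otherwise, the bent edges are the edges between central vertices that miss different legs. Any two share an end, by Lemma \ref{lem:central}(i). Their other ends miss different legs, by Lemma \ref{lem:central}(ii). So the bent edges, if any, form a single edge, a path of two edges or a triangle, as in (2c) and (3).
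\end{proof}

We call points of type (1) {\sf wall points}, and points of types (2) and (3) {\sf nodes}.

\subsection{Local coordinates}
Color each vertex by a leg in its range, or arbitrarily if its range is $\{0\}$. Give $z_j$ the color $j+1$, with indices modulo $3$. This is a coloring $\chi$. The {\sf local coordinate} of $v$ is $x_v(t)\defeq b_{\chi(v)}(u_v(t))$. An edge that is not bent stays in a line, so its squared length is $(x_v-\eps_{vw}x_w)^2$. Interior vertices outside $J$ can move freely in their ranges, so $x$ is balanced at them. In type (0), it follows that $x$ is the signed potential pinned at $J$, and $F$ is a polynomial near $t^0$.

For the other types, write $y\defeq x|_J$ and $y_j\defeq x_{z_j}$. All local coordinates are linear functions of $(t,y)$. Let $Q(t)$ be the signed energy of the signed potential, and let $\xi(t)$ be its restriction to $J$. At $t^0$, the function $x$ is also balanced on $J$, so $\xi(t^0)=0$. In type (2a), put $y_1=\xi_1=t_2$.

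Let $c_j$ be the conductance of $z_jz_{j+1}$, or $0$ if there is no such edge. A check of the four sign patterns shows that this edge has squared length $(y_j+y_{j+1})^2+4y_j^+y_{j+1}^-$. So the energy is
\begin{equation}\label{eq:model}
Q(t)+(y-\xi)^\top S(y-\xi)+\Theta(y),\qquad\Theta(y)\defeq4\sum_jc_jy_j^+y_{j+1}^-\ge0,
\end{equation}
where $S$ is a positive definite matrix indexed by $J$, a Schur complement of the signed energy. Call $y$ {\sf allowed} if $y_v\ge0$ whenever $R_v$ is a closed leg. For $t$ near $t^0$, every small allowed $y$ comes from a map with energy \eqref{eq:model}. So $y(t)$ minimizes \eqref{eq:model} among them. In particular,
\begin{equation}\label{eq:free}
y=\xi\ \text{ and }\ F=Q\qquad\text{whenever $\xi$ is allowed and }\Theta(\xi)=0 .
\end{equation}
In type (1), $\xi$ is a nonzero form by Lemma \ref{lem:sign}(i), and
\begin{equation}\label{eq:wall}
y=\xi^+,\qquad F=Q+S(\xi^-)^2,\qquad C_v=\{\xi<0\}\qquad\text{near }t^0 .
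\end{equation}

\begin{lemma}[Independence]\label{lem:indep}
At a node, any two of the linear forms $\xi_j$ are independent. In type {\rm(3)}, they satisfy a relation $\sum n_j\xi_j=0$ with all $n_j>0$. There are finitely many nodes.
\end{lemma}

\begin{proof}
In type (2a), independence follows from \eqref{eq:side}. For the other types, we first show that every bent edge $z_jz_{j+1}$ borders the branch face. Recolor $z_{j+1}$ by the other leg in its range. All its neighbors except $z_j$ are colored by legs in that range. So all its edges change sign, except the edge to $z_j$. Hence the faces that change parity are exactly the two that border $z_jz_{j+1}$. Each coloring has one odd face, so one of these two is the branch face of $\chi$. It follows that $J$ lies on the branch face.

If two of the forms were dependent, both would vanish at a vector $t\ne0$ with zero sum. They also vanish at $t+\lambda t^0$. For a suitable small $\lambda$, this vector is mixed, and its signed potential is nonzero wherever that of $t^0$ is. This contradicts Lemma \ref{lem:sign}(ii).

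In type (3), the three forms vanish at $t^0$, so they satisfy one relation, and no $n_j$ is zero. If the $n_j$ had different signs, all three forms would be positive at some $t\notin\R t^0$. They would stay positive at a mixed vector $t+\lambda t^0$, contradicting Lemma \ref{lem:sign}(iii).

Finally, each node is the common zero in $\De$ of two independent forms from a finite list.
\end{proof}

Let $T\defeq\{\delta\in\R^3:\sum\delta_i=0\}$ be the tangent plane of $\De$. In type (3), Lemma \ref{lem:indep} lets us define $\delta^j\in T$ by
\begin{equation}\label{eq:delta}
\xi_{j-1}(\delta^j)=1/n_{j-1},\qquad\xi_j(\delta^j)=0,\qquad\xi_{j+1}(\delta^j)=-1/n_{j+1}.
\end{equation}
Then $\delta^1+\delta^2+\delta^3=0$. In type (2), define $\delta^1,\delta^2$ in the same way, with $n_1=n_2=1$ and the condition on $\xi_3$ omitted.

For $z_j\in J$, put $\eta_j\defeq\xi_j/(S^{-1})_{jj}$. By \eqref{eq:model} without $\Theta$, the signed potential pinned at $z_j$ has signed energy $Q+\eta_j\xi_j$ and satisfies $\sum_w\eps_{z_jw}\sigma_{z_jw}x_w=\eta_j$. Write $y^{(j)}_i$ for its value at $z_i$. Note that $y^{(j)}=\xi$ where $\xi_j=0$.

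\begin{lemma}[Sectors]\label{lem:sector}
Vertices outside $J$ are not pinned near $t^0$. Near a node, the following hold.
\begin{itemize}
\item[{\rm(i)}] If $z_j$ misses leg $j$, its cell is given by
\begin{equation}\label{eq:sector}
-2c_{j-1}\big(y^{(j)}_{j-1}\big)^+<\eta_j<2c_j\big(y^{(j)}_{j+1}\big)^- .
\end{equation}
This is a single sector with apex $t^0$, whose closure contains the direction $\delta^j$ but not $-\delta^j$. On it, $y=y^{(j)}$ and $F=Q+\eta_j\xi_j$.
\item[{\rm(ii)}] In type {\rm(2b)}, the cell of $z_1$ is a sector with angle strictly between $\pi$ and $2\pi$.
\end{itemize}
\end{lemma}

\begin{proof}
A central vertex outside $J$ misses a leg, and none of its neighbors has that leg in its range. So it cannot see three legs near $t^0$.

(i) If $z_j$ is pinned, it sees leg $j$, so $y_{j-1}>0$ or $y_{j+1}<0$. Then all nearby vectors with $y_j=0$ are allowed and have $\Theta=0$. Hence $y=y^{(j)}$ and $F=Q+\eta_j\xi_j$. For the map with these coordinates,
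\[
\Phi_{j+1}(z_j)=\eta_j-2c_jy_{j+1}^-,\qquad\Phi_{j+2}(z_j)=-\eta_j-2c_{j-1}y_{j-1}^+ ,
\]
and $\Phi_j(z_j)<0$ by continuity. This gives \eqref{eq:sector}. Conversely, \eqref{eq:sector} forces $y^{(j)}_{j-1}>0$ or $y^{(j)}_{j+1}<0$. The same computation then shows that the map with coordinates $y^{(j)}$ satisfies \eqref{eq:equil}, with $z_j$ pinned.

The part of \eqref{eq:sector} with $\eta_j<0$ is $\{-2c_{j-1}y^{(j)}_{j-1}<\eta_j<0\}$. It is empty if $c_{j-1}=0$, and otherwise it is a sector of angle less than $\pi$ with one side along $\delta^j$. The same holds for the part with $\eta_j>0$, with $c_j$ in place of $c_{j-1}$. At least one part is nonempty. The ray along $\delta^j$ is included exactly when both are.

(ii) In the same way, $z_1$ is pinned exactly when $\eta_1<2c_1(y^{(1)}_2)^-$. The forms $\eta_1$ and $y^{(1)}_2$ are independent, so the complement is a sector of positive angle less than $\pi$.
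\end{proof}

Let $\Omega$ be the set of points of $\De^\circ$ near which $F$ is a polynomial.

\begin{proposition}\label{prop:cells}
The set $\Omega$ consists of the points of $\De^\circ$ of type {\rm(0)}. Each cell is a union of components of $\Omega$, and $F$ determines which components belong to cells. The map $u_v$ does not vanish identically on any nonempty open set disjoint from $C_v$.
\end{proposition}

\begin{proof}
Each cell is open and closed in the set of points of type (0). Wall points are outside $\Omega$, by \eqref{eq:wall}. The sides of a sector at an interior node consist of wall points, so nodes are outside $\Omega$ too. By \eqref{eq:wall}, exactly one side of a wall lies in a cell, namely the side whose polynomial is the larger of the two. Every component of a cell borders a wall, because cells avoid the corners of $\De$. So $F$ identifies these components. The last claim is Lemma \ref{lem:sign}(i), applied at a point of type (0).
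\end{proof}

\section{A mean value property}

A {\sf stencil} at $t^0$ is a finite list of nonzero vectors in $T$ with sum zero. A function $g$ has the {\sf mean value property} for it if
\[
\sum_\delta\big(g(t^0+s\delta)-g(t^0)\big)=0\qquad\text{for all small }s>0 .
\]
We assign stencils to all points of $\De$ except the corners.
\begin{itemize}
\item On a side of $\De$, or at a wall point, take pairs $\pm\delta$ along that side or wall.
\item In $\Omega$, take all pairs $\pm\delta$.
\item In types (2b) and (2c), one of the sectors of $\Omega$ at $t^0$ has angle greater than $\pi$. This follows from Lemma \ref{lem:sector}(ii) and from \eqref{eq:free}, respectively. Take all pairs $\pm\delta$ inside that sector.
\item In type (3), take $\delta^1,\delta^2,\delta^3$.
\end{itemize}

\begin{proposition}[Mean Value Property]\label{prop:mean}
At each point, the local coordinates have the mean value property for these stencils. If $w\in J$ misses a leg, then $x_w$ is nonzero along some vector of some stencil. Up to positive scaling, the stencils are determined by $F$. In type {\rm(3)}, so is $Q$.
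\end{proposition}

\begin{proof}
The coordinates are linear along sides and walls, by \eqref{eq:side} and \eqref{eq:wall}. They are locally linear on $\Omega$, since the coordinates of a vertex at nearby base points agree up to sign. So they are linear on the large sector in types (2b) and (2c). In type (3), we have $\Theta(\xi(\delta^j))=0$ by \eqref{eq:delta}. So along all three rays, the coordinates agree with the signed potential, which is linear. This proves the first claim.

The second claim follows from \eqref{eq:side} in type (2a), and from \eqref{eq:delta} in type (3). In types (2b) and (2c), $w$ is not pinned on the large sector, so Proposition \ref{prop:cells} applies.

Interior nodes are the points where several sectors of cells meet: two in types (2b) and (2c), and three in type (3). So $F$ determines which rule applies, and only type (3) needs an argument. Let $\Lambda$ be the restriction of $Q$ to $T$, and let $\Lambda_j$ be that of the quadratic form giving $F$ on the $j$th sector. By Lemma \ref{lem:sector},
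\[
\Lambda_j=\Lambda+\psi_j^2 ,
\]
where $\psi_j$ is a nonzero multiple of $\xi_j$. Take a second irreducible network with the same $F$, and index its data by the same sectors. Then also $\Lambda_j=\Lambda'+\psi_j'^2$. Let $X\defeq\Lambda'-\Lambda$. We claim that $X=0$.

Quadratic forms on $T$ make up a three-dimensional space. On it, $\det$ is a nondegenerate quadratic form, with polarization $\langle\cdot,\cdot\rangle$. By the Vandermonde formula, the determinant of the triple $(\psi_1^2,\psi_2^2,\psi_3^2)$ is $\prod_{i<j}\det(\psi_i,\psi_j)$. Since $\psi_j(\delta^j)=0$ and $\sum\delta^j=0$, this is a positive multiple of $-\det(\delta^1,\delta^2)^3$. So the triple is a basis, and its orientation depends only on the cyclic order of the rays $\delta^j$. Each ray lies in its closed sector. Two of these sectors cannot share a side, by \eqref{eq:wall}. Hence the bases $(\psi_j^2)$ and $(\psi_j'^2)$ have the same orientation.

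From $\det\psi_j^2=\det(\psi_j^2-X)=0$ we get $2\langle\psi_j^2,X\rangle=\det X$ for each $j$. If $\det X\ne0$, the reflection $A\mapsto A-2\langle A,X\rangle X/\det X$ takes one basis to the other, and it reverses orientation. So $\det X=0$. Then $X$ is orthogonal to a basis, and $X=0$.

It follows that $\psi_j'=\pm\psi_j$ on $T$, and hence on $\R^3$, since both vanish at $t^0$. So $Q'=Q$. Also $\delta'^j$ is a multiple of $\delta^j$, and the factor does not depend on $j$ because both triples sum to zero. It is positive, by Lemma \ref{lem:sector}(i).
\end{proof}

\begin{lemma}[Maximum Principle]\label{lem:max}
Let $g$ be continuous on $\De$, and let $D$ be a component of $\{g>0\}$. If $g$ has the mean value property at every point of $D$ other than a corner, then $D$ contains a corner. The same holds on a branched double cover of $\De$, if $g$ vanishes at the branch point.
\end{lemma}

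\begin{proof}
The maximum of $g$ on $D$ is attained on a compact set. Choose a point of this set at which the Euclidean norm of $t$ is largest. If it is not a corner, the points $t+s\delta$ of a stencil are also maximum points. One of them has larger norm, a contradiction.
\end{proof}

\section{Recovering the network}\label{sec:recover}

\subsection{The cells}
A {\sf pseudo-triangle} is the inside of a simple polygon with exactly three convex corners.

\begin{theorem}[Contact Representation]\label{thm:contact}
In an irreducible network, the cells of the interior vertices are disjoint pseudo-triangles, and $F$ determines this collection of sets. Every edge with an interior end is bent at some node. Consequently, cells of adjacent vertices touch, and $C_w$ touches the side $t_i=0$ if and only if $w\sim a_i$. If exactly two cells touch at a point, their vertices are adjacent.
\end{theorem}

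\begin{proof}
We use the Knaster--Kuratowski--Mazurkiewicz lemma. It says that closed sets $A_1,A_2,A_3$ covering $\De$ have a common point, provided that $A_i$ contains the $i$th corner and $A_i\cup A_j$ contains the side $t_l=0$. Let $m:\De\to Y$ be continuous, with a nowhere dense zero set. Suppose that on each side $m$ has the form \eqref{eq:side}, with positive coefficients and values in the corresponding line. Applying the lemma to the closures of the sets $m^{-1}(L_i)$, we find a point in every neighborhood of which $m$ enters all three legs.

If $C_w$ were empty, this would apply to $m=u_w$, by Proposition \ref{prop:cells}. But no range contains three legs. So $C_w\ne\emptyset$.

Let $vw$ be an edge with an interior end. For $0<s<1$, let $m_s(t)$ be the point at fraction $s$ of the way from $u_v(t)$ to $u_w(t)$. If two of these maps vanished on the same open set, so would $u_v$ and $u_w$. This is impossible, because cells are disjoint and terminals are not at $0$ in $\De^\circ$. So for all but countably many $s$, the zero set of $m_s$ is nowhere dense. For such an $s$, take a point $t^0$ near which $m_s$ enters three legs. Then $m_s(t^0)=0$. If $u_v(t^0)\ne u_w(t^0)$, these points lie in two different legs, and $m_s$ stays in their line near $t^0$. So both points are $0$, and the two ranges cover all three legs. Thus $vw$ is bent at $t^0$.

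Now fix $w$ and put $U_i\defeq\{t:u_w(t)\in L_i\}$. This set contains the $i$th corner and no other. By Lemma \ref{lem:max}, applied to $b_i(u_w)^+$, it is connected.

Let $C$ be a component of $C_w$. Near each boundary point, $C_w$ is a half-disk or a single sector. Call a boundary point of $C$ a {\sf cusp} if $w$ misses a leg there. At the other boundary points the angle is at least $\pi$. So every extreme point of the convex hull of $\overline C$ is a cusp, and there are at least three cusps. By Proposition \ref{prop:mean}, $x_w$ takes both signs near a cusp. Hence a cusp at which $w$ misses $l$ is adjacent to $U_i$ and $U_j$.

Suppose $w$ misses $l$ at two cusps $p,p'$, and let $p''$ be a third cusp. Join a point $\infty$ outside $\De$ to the corners. If $w$ misses $l$ at $p''$, we get $(p,p',p''\mid U_i,U_j,C)$. Otherwise we get $(p,p',\infty\mid U_i,U_j,C\cup\{p''\}\cup U_l)$. Both are forbidden. So there are exactly three cusps, one for each leg, and $\overline C$ is adjacent to every $U_i$.

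Two components of $C_w$ would have disjoint closures and give $(\overline C,\overline{C'},\infty\mid U_1,U_2,U_3)$. So $C_w=C$. A hole in $C$ would meet some $U_i$, by Proposition \ref{prop:cells}, and would cut that part off from the corner. So $C_w$ is a pseudo-triangle.

The cells are determined by $F$, by Proposition \ref{prop:cells}. The claims about contacts follow from Lemma \ref{lem:types}, since $J$ is the set of vertices whose closed cells contain the given point.
\end{proof}

\subsection{The potentials}
Let $C$ be a cell. Let $\tilde\De$ be the double cover of $\De$ branched at a point of $C$. It is a hexagon, and the preimage $\tilde C$ of $C$ is connected. Let $\cH_C$ be the space of continuous functions on $\tilde\De$ that
\begin{itemize}
\item change sign when the two sheets are exchanged,
\item vanish on $\tilde C$ and are locally affine over $\Omega$, and
\item have the mean value property for all stencils.
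\end{itemize}
By Proposition \ref{prop:mean}, this space is defined in terms of $F$ and $C$ alone.

\begin{proposition}\label{prop:space}
For $C=C_w$, the space $\cH_C$ has dimension one, and it is spanned by a function $x$ with $|x|=|u_w|$. Hence $F$ and $C_w$ determine the map $u_w:\De\to Y$.
\end{proposition}

\begin{proof}
Label the corners of $\tilde\De$ cyclically by $\alpha\in\Z/6$, so that corner $\alpha$ lies over corner $\alpha\bmod3$. Let $\tilde U_\alpha$ be the component of the preimage of $U_{\alpha\bmod3}$ that contains corner $\alpha$. Every component of these preimages is of this form.

We claim that the closures of $\tilde U_\alpha$ and $\tilde U_\beta$ are disjoint when $\beta=\alpha+2$ or $\beta=\alpha+3$. Suppose they share a point $p$. Near $p$, the map $u_w$ omits some leg. It is not the leg of $\alpha$ or of $\beta$, so it is the leg of some $\gamma$ strictly between them. Take a cusp adjacent to $U_{\gamma\bmod3}$. Its two lifts, together with $\tilde C$, $\tilde U_\gamma$ and $\tilde U_{\gamma+3}$, form a connected set that joins corners $\gamma$ and $\gamma+3$. This set is disjoint from $\tilde U_\alpha\cup\{p\}\cup\tilde U_\beta$, which joins corners $\alpha$ and $\beta$. The two pairs of corners interlace, so this is impossible.

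Thus the six sets are distinct, and only consecutive ones can touch. Put $x\defeq(-1)^\alpha|u_w|$ on $\tilde U_\alpha$, and $x\defeq0$ elsewhere. Near each point, $x$ is the local coordinate of $w$ or its negative. So $x\in\cH_C$.

For $g\in\cH_C$, define $\tau(g)\in\R^3$ by requiring that the value of $g$ at corner $\alpha$ be $(-1)^\alpha\tau_{\alpha\bmod3}$. By Lemma \ref{lem:max}, $\tau$ is injective. Also $\tau(x)=(h_i(w))_i$ is positive. If $\dim\cH_C\ge2$, some $g\ne0$ has $\sum\tau_i(g)=0$. Add to $g$ a suitable small multiple of $x$. Then $\tau(g)$ is mixed and, by Proposition \ref{prop:mean}, $g$ is nonzero along a stencil vector at each lifted cusp. Since $g$ vanishes at the cusps, it takes both signs near each of them.

Now $g$ is affine on each side of the hexagon, and its three positive corners are consecutive. By Lemma \ref{lem:max}, the sets $\{g>0\}$ and $\{g<0\}$ are connected. All six lifted cusps are adjacent to these two sets and to $\tilde C$. This is forbidden, so $\dim\cH_C=1$.

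Hence $|u_w|$ is determined up to a factor, and the factor is fixed by $\sum h_i(w)=1$. The legs are determined too, since $U_i$ is the component of $\{|u_w|>0\}$ containing the $i$th corner.
\end{proof}

\subsection{The conductances}

\begin{proof}[Proof of Theorem \ref{thm:class}(ii)]
By Theorem \ref{thm:contact} and Proposition \ref{prop:space}, $F$ determines the set of interior vertices and all the maps $u_v$. It determines the nodes, as the points where a cell touches another cell or a side. At each node it determines $J$. It also determines the range of each member of $J$, because that vertex enters every leg of its range near the node. So we know the type, and we can label the $z_j$ and find the functions $y_j$.

Next we find $Q$ and $\xi$. In type (2), the open set where $y_1,y_2>0$ is nonempty, by \eqref{eq:free} and Lemma \ref{lem:indep}. Near such $y$ we have $\Theta=0$, so on this set $y=\xi$ and $F=Q$. In type (3), Proposition \ref{prop:mean} gives $Q$ and the rays $\delta^j$, and $\xi$ is the linear map that agrees with $y$ on these rays.

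Suppose $z_{j-1}$ and $z_j$ are both defined. By Lemma \ref{lem:sector}(i), we have $\eta_j=(F-Q)/\xi_j$ on the part of $C_{z_j}$ where $\xi_j<0$. There the ratio $-\eta_j/y_{j-1}$ takes exactly the values in $(0,2c_{j-1})$. Therefore
\begin{equation}\label{eq:cond}
c_{j-1}=\sup\left\{\frac{F-Q}{2|\xi_j|\,y_{j-1}}:\ t\in C_{z_j}\text{ near the node},\ \xi_j(t)<0\right\},
\end{equation}
where the supremum of the empty set is $0$. Every edge with an interior end is bent at some node, so we have found all these edges and their conductances. Subtracting their energy from $F$ leaves $\sum\sigma_{a_ia_j}(t_i+t_j)^2$, which determines the edges between terminals.
\end{proof}

\section{Removing hidden vertices and generic uniqueness}\label{sec:proofs}

\subsection{The two moves}

\begin{proof}[Proof of Theorem \ref{thm:class}(i)]
For (M1), fix the positions of the neighbors of $K$. Projecting the vertices of $K$ onto the geodesic between these positions does not increase the energy. So the least energy of the edges meeting $K$ is the same as for real potentials, and $F$ is unchanged.

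For (M2), let $K$ be hidden at $t^0\in\De^\circ$, with neighbors $z_j$ missing leg $j$. In the new network $N^-$, the triangle $z_1z_2z_3$ can be drawn so that it bounds a face $f$. This network is $3$-connected, since paths through $K$ can be rerouted along the triangle. The restriction of $u(t^0)$ satisfies \eqref{eq:equil} in $N^-$. By Lemma \ref{lem:central}(i), no central vertex sees three legs. Choose a compatible coloring in which $z_j$ has color $j+1$. Its branch face is $f$, and
\begin{equation}\label{eq:triple}
x^0\defeq|u(t^0)|\ \text{ is a signed potential that vanishes at }z_1,z_2,z_3 .
\end{equation}
By Section \ref{sec:signed}, every coloring with branch face $f$ has a signed potential $x^0$ with boundary values $t^0$ that vanishes at the $z_j$.

Now let $t\in\De^\circ$, and let $u$ be the minimizer for $N^-$. We exclude two situations.
\begin{itemize}
\item[(A)] The three $z_j$ lie in three different legs.
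\item[(B)] Two of them lie in $L_i$ and $L_j$. The third, $z$, is central, and its edges outside the triangle contribute a positive amount to $\Phi_l(z)$.
\end{itemize}
In either case choose a compatible coloring, giving $z$ the color $l$ in case (B). Its branch face is $f$. In case (A), no central vertex $v$ sees three legs, since $(v,f,\infty\mid V_1,V_2,V_3)$ is forbidden. In case (B), only $z$ does. So $|u|$ is balanced at all interior vertices except possibly $z$. Since $t\ne t^0$, the function $x\defeq|u|+\lambda x^0$ has mixed boundary values for some $\lambda$. It agrees with $|u|$ on the triangle. In case (B), the sum of $\eps_{zw}\sigma_{zw}x_w$ over the edges outside the triangle does not depend on $\lambda$, because $x^0$ is balanced at $z$ and vanishes on the triangle. So this sum is positive. Both cases contradict Lemma \ref{lem:sign}(iii).

Since (A) fails, the $z_j$ lie on a line, say with legs $i$ and $j$. Extend $u$ harmonically to $K$ along this line. This preserves the energy. At each vertex $z$ of the triangle it also preserves $\Phi_i(z)-\sigma_zb_i(u_z)$, and the same quantity for $j$. So \eqref{eq:equil} holds in $N$, provided that $\Phi_l(z)\le0$ whenever $z$ is central. If the triangle lies in one closed leg, then $\Phi_l(z)$ is preserved as well. Otherwise its other two vertices lie in $L_i$ and $L_j$. Edges from $z$ to them and to $K$ contribute at most $0$ to $\Phi_l(z)$. So do the remaining edges, since (B) fails. Thus the extension is the minimizer for $N$. The capacities agree on $\De^\circ$, and by continuity on $\De$.
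\end{proof}

\subsection{Generic conductances}\label{ssec:generic}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
First let $k=3$. Fix a coloring and three interior vertices. Consider the linear map that sends $t$ to the values of the signed potential at these vertices. Its determinant is a rational function of $\sigma$, and we claim that it is not zero. By Menger's theorem, three disjoint paths join these vertices to the terminals. Give their edges conductance $M$, and give all other edges conductance $1$. The signed energy stays bounded as $M\to\infty$, so the map tends to a signed permutation matrix. This proves the claim.

Let $P$ be the product of the numerators of all these determinants, and suppose $P(\sigma)\ne0$. Then no nonzero signed potential of $N=(G,\sigma)$ vanishes at three interior vertices. If $N$ had a hidden component at some $t$, then by Lemma \ref{lem:central} no central vertex would see three legs, and $|u(t)|$ would be such a potential. So $N$ is irreducible.

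Let $N'$ be $3$-connected, circular planar and equivalent to $N$. If $N'$ is not irreducible, apply (M2) until it is. By Theorem \ref{thm:class}, the result is isomorphic to $N$. But the last move leaves a signed potential as in \eqref{eq:triple}, a contradiction. So $N'$ is irreducible, and it is isomorphic to $N$.

Now let $k>3$. Draw the prism $H$ over a $2k$-cycle in an annulus around the disk. Identify $a_1,\dots,a_k$ with alternate vertices of its inner cycle, and take three vertices of its outer cycle as the new terminals. The prism is a $3$-connected graph, so $G\cup H$ is $3$-connected and circular planar. Let $\hat P(\sigma,\omega)$ be its polynomial, where $\omega$ denotes the conductances on $H$. Let $P(\sigma)$ be a nonzero coefficient of $\hat P$ as a polynomial in $\omega$.

Suppose $P(\sigma)\ne0$, and let $N'$ be as before. Choose $\omega$ with $\hat P(\sigma,\omega)\ne0$, whose entries differ from each other and from all conductances of $N$ and $N'$. By Lemma \ref{lem:body}, any density on $N$ can be replaced by one on $N'$ with no larger energy and no smaller distances between the $a_i$, and conversely. Keeping the density on $H$ fixed, we get $B(N\cup H)=B(N'\cup H)$. So these two networks are isomorphic. By the choice of $\omega$, the isomorphism fixes every edge of $H$, and hence every vertex of $H$. It therefore restricts to an isomorphism from $N$ to $N'$.
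\end{proof}

\section{A reconstruction procedure}

\subsection{Algorithm}
The proof in Section \ref{sec:recover} is constructive. Once $F$ is given as a piecewise quadratic function, each space $\cH_C$ is found from a finite linear system. The supremum in \eqref{eq:cond} is the limit of a ratio of linear forms along one side of a sector. Algorithm \ref{alg:rec} lists the steps.

\begin{algorithm}
\begin{algorithmic}
\STATE find $\Omega$, the cells, the nodes and the stencils
\FOR{each cell $C$}
\STATE create a vertex $w$
\STATE compute $\cH_C$ and normalize to obtain $u_w$
\ENDFOR
\FOR{each node}
\STATE compute $Q$ and $\xi$, and add the edges given by \eqref{eq:cond}
\ENDFOR
\STATE read the edges between terminals from the remaining part of $F$
\end{algorithmic}
\caption{Recovers an irreducible network from its capacity $F$.}
\label{alg:rec}
\end{algorithm}

\subsection{Examples}

\subsubsection{Genericity is needed}
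Take the octahedron with unit conductances. It has an outer triangle $a_1a_2a_3$, an inner triangle $z_1z_2z_3$, and an edge $z_ia_j$ whenever $i\ne j$. At the center of $\De$, placing all the $z_i$ at $0$ solves \eqref{eq:equil}. If we insert a new vertex joined to $z_1,z_2,z_3$, it is hidden there. The network is still $3$-connected and circular planar. By (M2), it is equivalent to an octahedron with other conductances.

\subsubsection{Planarity is needed}
Join each of $z_1,z_2,z_3$ to all three terminals, with conductances in $(1,1.1)$. Let $N$ have one more vertex, joined to the $z_i$ with conductances in $(0,0.1)$. Let $N'$ be obtained by eliminating that vertex. Both networks are $3$-connected. In both, the edges from a given $z_i$ to interior vertices have total conductance less than $0.1$.

Let $t\in\De$, and let $t_l$ be its smallest entry. For each $z\in\{z_1,z_2,z_3\}$, in either network,
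\[
\Phi_l(z)\le\frac{1.1}3-\frac23+0.1<0 .
\]
So both minimizers send all interior vertices into the line with legs $i$ and $j$. On a line, elimination preserves the least energy. Hence $N$ and $N'$ are equivalent. Without planarity, then, the conclusion of Theorem \ref{thm:generic} can fail on an open set of conductances.

\section{Conclusion}

Effective conductances among three terminals give three numbers. The moduli of via families among the same terminals determine a generic $3$-connected circular planar network within its class, and Theorem \ref{thm:class} accounts for every failure of uniqueness in the disk. Our results use exact values of the moduli for all itineraries. We have not studied stability, or how many itineraries are needed for a network of a given size. It would also be interesting to know which piecewise quadratic functions arise as capacities, and which part of a nonplanar network modulus can see.

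\end{document}
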